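# Rejection Fine-Tuning Linearizes Support-Gated Weak-to-Strong Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Support-gated steering lets two weak teachers guide a frozen student, and rejection fine-tuning (RFT) then trains the student on the accepted samples. Existing theory identifies the trained student when the guidance is linear in its features, a property that the gate destroys. We determine what RFT learns in a model with $d$-dimensional Gaussian features, $V$ incoherent token embeddings, and a few arbitrary salient tokens at each prefix. The student may learn any features and any head, with no norm constraint. At every width from about $d$ to $d^{-\epsilon}\min\{V,d^2\}$, each near-optimal student copies the data on the salient tokens. On all other tokens it replaces the gate by an ungated log-linear policy with explicit coefficients. Wider students learn polynomial policies, and below the vocabulary size the limit can change only near the widths $d^2,d^4,d^6,\ldots$. The resulting closed form shows that inference-time accuracy and trained accuracy can rank guidance in opposite orders.

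## 1 Introduction

Inference-time weak-to-strong transfer steers a frozen student with the log-probability ratio of two smaller teachers. Yang et al. (2026) add a support-aware gate, which removes positive increments on tokens that both teachers find improbable. They score the gated policy to choose guidance, then fine-tune the student on its verified samples.

The value of this procedure depends on *how much of the gate the trained student retains*. Yang et al. prove that reverse-KL head training converges to the steered policy when the student's features cover the teachers' logit change. The gate is a nonlinear function of those logits, so features that cover the change need not cover its gated version. Rejection adds a second nonlinearity, and fine-tuning can change the features themselves.

We study the student that minimizes the RFT loss over all features and heads of a given width. This is a nonconvex, rank-constrained cross-entropy problem, and we solve it asymptotically for Gaussian features. The main step shows that a narrow head cannot distinguish data distributions whose scores have the same low-order moments, however large its logits are.

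Our contributions are:

- **A closed form for the trained student.** We identify the optimal loss and every near-optimal policy, including the effects of the gate, the verifier, and feature learning (Theorem 1).
- **Linearization of the gate.** At subquadratic width and without rejection, the student's tail is proportional to $\pi_0(\pi_+/\pi_-)^{\lambda(1-\chi)}\pi_+^{\omega}$. Here $\chi$ and $\omega$ are statistics of the frozen gated policy (Corollary 2).
- **Width thresholds and accuracy.** Passing an odd power $d^3,d^5,\ldots$ brings no gain (Corollary 3). Guidance with inference-time accuracy near $1$ can produce a student with accuracy near $1/2$, below that of unguided RFT (Corollary 4).

## 2 Related Work

**Inference-Time Guidance and Distillation.** Logit differences between small models guide generation in DExperts and proxy-tuning (Liu et al., 2021, 2024). Contrastive decoding restricts such a difference to plausible tokens (Li et al., 2023). The closest work is Yang et al. (2026), who combine their gate with RFT (Yuan et al., 2023). For gated guidance, they bound the best reverse KL by a projection residual of fixed features. That bound leaves the learned policy undetermined and does not apply to the RFT objective.

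**The Softmax Bottleneck.** Yang et al. (2018) observe that width limits the rank of log-probabilities. Ganea et al. (2019) relate the best cross-entropy for fixed token embeddings to maximum entropy, and Godey et al. (2024) study the loss through low-rank matrix approximation. Zucchet et al. (2026) determine the width needed to represent all targets of a given support size. We optimize over both embeddings and features, and obtain the limiting optimal loss and the optimizer for a target that cannot be represented.

**Polynomial Approximation Barriers.** Regression with between $d^{j+\epsilon}$ and $d^{j+1-\epsilon}$ random features fits a polynomial of degree $j$ (Ghorbani et al., 2021). Mei et al. (2022) derive such results from hypercontractivity. These theorems concern squared loss and random features. With cross-entropy and learned features, a bounded loss does not control the squared norm of the logits. We handle this with the reweighting theorem of Cohen et al. (2015) and an $\ell_1$–$\ell_\infty$ projection argument in the manner of Cohen and Peng (2015). Our limits are information projections in the sense of Csiszár and Matúš (2003). The missing odd degrees reflect a classical anomaly of maximum entropy (Cover and Thomas, 2006, §12.3).

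## 3 Preliminaries

**Support-Gated Steering.** Let $\pi_0$ be the reference student and $\pi_\pm$ the teachers, on a vocabulary of size $V$. At a prefix $s$, put $\Delta(a)=\log\pi_+(a\mid s)-\log\pi_-(a\mid s)$. For strength $\lambda\ge0$ and threshold $\tau$, the gated policy is

$$
\pi_{\rm gate}(a\mid s)\propto\pi_0(a\mid s)\,e^{\lambda\widetilde\Delta(a)},\qquad
\widetilde\Delta=\min\{\Delta,0\}+\max\{\Delta,0\}\,\mathbf 1\{\pi_+\ge\tau\}.
$$

This is the gate of Yang et al. (2026), because $\max\{\pi_+,\pi_-\}=\pi_+$ whenever $\Delta>0$.

**Rejection Fine-Tuning.** Draw $s$ from the prefixes visited during generation. Let $R(s,a)\in[0,1]$ be the probability that a response continuing with $a$ is accepted. The acceptance rate and the accepted distribution are

$$
A(s)=\sum_a\pi_{\rm gate}(a\mid s)R(s,a),\qquad q(a\mid s)=\frac{\pi_{\rm gate}(a\mid s)R(s,a)}{A(s)}.
$$

A *student of width $r$* is a policy $p(\cdot\mid s)=\operatorname{softmax}(W^\top\phi(s))$, with any head $W\in\mathbb R^{r\times V}$ and any measurable feature map $\phi$. Up to a positive factor and an additive constant, its population RFT loss is

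$$
\mathcal L(p)=\mathbb E\big[A(s)\,D_{\rm KL}\big(q(\cdot\mid s)\,\|\,p(\cdot\mid s)\big)\big].
$$

For nonnegative vectors, we write $H^2(p,p')=\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$.

## 4 The Closed-Form Student

### 4.1 A Gaussian-Tail Model

We model a next-token distribution as a few salient tokens above a Gaussian bulk of logits, a description also used by Tang et al. (2024). We let $d\to\infty$ with $d\le V\le d^b$. The parameters $b,k,L,\lambda,\kappa,\beta_i,u_i$ and the function $R(\cdot)$ are fixed.

1. **Features.** Each prefix has a feature vector $x\sim N(0,I_d)$. Token $a$ has scores $z_a=Q_a^\top x\in\mathbb R^k$, where the deterministic matrices $Q_a$ satisfy
$$
Q_a^\top Q_a=I_k,\qquad \rho:=\max_{a\ne a'}\|Q_a^\top Q_{a'}\|\le d^{-1/2+o(1)}.
$$
Independent, uniformly oriented frames satisfy this with probability tending to one.
2. **Salient tokens.** Each prefix has a set $O(s)$ of at most $L$ tokens, which may depend on $x$. On this set, the verifier and the three models' positive probabilities are arbitrary. Its complement $T=T(s)$ is the *tail*.
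3. **Tail.** For $i\in\{0,+,-\}$, the model $\pi_i$ gives the tail mass $\beta_i\in(0,1]$ and divides it in proportion to $e^{\langle u_i,z_a\rangle}$. The vectors $u_+$ and $u_-$ are linearly independent. On the tail, $R(s,a)=R(z_a)$ for a measurable $R:\mathbb R^k\to[0,1]$ that is not almost everywhere zero.
4. **Threshold.** Either $\tau=\kappa/V$ with $\kappa\in[0,\infty)$, or $\tau>0$ is fixed, which we denote by $\kappa=\infty$.

Taking $\kappa=0$ switches off the gate. When $L=0$, all three policies are linear-softmax models on $x$, so the coverage condition of Yang et al. (2026) holds exactly for the ungated change.

### 4.2 Polynomial Projections of the Accepted Policy

Let $\gamma=N(0,I_k)$. All integrals and densities below are with respect to $\gamma$. Define

$$
y_\pm(z)=\log\beta_\pm+\langle u_\pm,z\rangle-\tfrac12|u_\pm|^2,\qquad D=y_+-y_-,
$$

$$
\Gamma(D,y)=\min\{D,0\}+\max\{D,0\}\,\mathbf 1\{y\ge\log\kappa\}.
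$$

The limiting gated weight and the limiting density of accepted tail scores are

$$
G(z)=e^{\langle u_0,z\rangle+\lambda\Gamma(D(z),\,y_+(z))},\qquad F=\frac{RG}{\int RG}.
$$

Let $P_j$ maximize $\int FP$ among polynomials $P$ of degree at most $j$ with $\int e^P=1$. It exists and is unique (Lemma A.3). Its error is $\mathcal E_j=\int F\log F-\int FP_j$.

The *degree-$j$ closed form* $p^{(j)}$ equals $q$ on $O(s)$ and divides the remaining mass over the tail in proportion to $e^{P_j(z_a)}$. Finally, let $\mu=\mathbb E[A(s)\,q(T\mid s)]$ be the probability of drawing an accepted tail token.

## 5 Main Theorem

**Theorem 1 (The student learned by RFT).** *Fix an integer $j\ge1$ and $\epsilon>0$, and suppose that*

$$
\binom{d+j}{j}+\lceil\sqrt d\,\rceil\ \le\ r\ \le\ d^{-\epsilon}\min\{V,d^{j+1}\}.
$$

*The infimum of $\mathcal L$ over students of width $r$ is $\mu\mathcal E_j+o(1)$. Every sequence of students within $o(1)$ of this infimum satisfies*

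$$
\mathbb E\big[A(s)\,H^2\big(p(\cdot\mid s),p^{(j)}(\cdot\mid s)\big)\big]\to0.
$$

We call such a sequence a *degree-$j$ student*.

*Remark (Feature learning).* The theorem allows every backbone that ends in a linear head of width $r$. Even a backbone that computes the gate exactly cannot pass it through that head. The models used by Yang et al. (2026) have widths of a few thousand and about $1.5\times10^5$ tokens, so $j=1$ is the corresponding regime.

*Remark (The first two degrees).* The law $e^{P_1}\gamma$ is $N(\bar z,I_k)$, where $\bar z=\int zF$ is the mean score of accepted tail tokens. The law $e^{P_2}\gamma$ is the Gaussian with the mean and covariance of those scores. Both statements are the usual Gaussian maximum-likelihood formulas.

Appendix A gives a quantitative version and all proofs.

## 6 Consequences for Weak-to-Strong Transfer

### 6.1 What Remains of the Gate

**Corollary 2 (Linearization).** *The limiting tail of a degree-one student is proportional to $e^{\langle\bar z,z_a\rangle}$. If $u_0,u_+,u_-$ span $\mathbb R^k$, this is a product of powers of $\pi_0,\pi_+,\pi_-$. For any $k$, if $R$ is constant on the tail, it is proportional to*

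$$
\pi_0(a\mid s)\left(\frac{\pi_+(a\mid s)}{\pi_-(a\mid s)}\right)^{\lambda(1-\chi)}\pi_+(a\mid s)^{\omega},
$$

*where*

$$
\chi=\int F\,\mathbf 1\{D>0,\ y_+<\log\kappa\},\qquad
\omega=-\frac{\partial\log\int G}{\partial\log\kappa}\ge0,
$$

*and $\omega=0$ for $\kappa\in\{0,\infty\}$.*

Here $\chi$ is the fraction of sampled tail tokens whose increment the gate removed. The exponent $\omega$ is the sensitivity of the tail normalizer to the threshold. Both can be measured with frozen models, and the resulting policy can be sampled before training.

At a fixed threshold, the student keeps the total tail mass set by the gate. Within the tail, it performs ordinary ungated steering at the reduced strength $\lambda(1-\chi)$. It therefore favors unsupported tokens with larger positive likelihood ratios, although the gated data contain no such preference.

### 6.2 Transfer across Student Widths

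**Corollary 3 (Width thresholds).** *For odd $j\ge3$, $P_j=P_{j-1}$. Also, $\mathcal E_j\to0$ as $j\to\infty$. If $R$ is constant on the tail and $\lambda,\kappa>0$, then every $\mathcal E_j$ is positive, and every student of width at most $d^{-\epsilon}V$ has loss at least $\mu\mathcal E_{\lceil b\rceil}-o(1)$.*

For $V\ge d^4$, students of widths $d^2$ and $d^{4-\epsilon}$ thus learn the same policy. Under squared loss, by contrast, each degree present in the target gives a new step.

### 6.3 Evaluating Guidance before Training

For $L=0$ and a measurable set $\mathcal S\subseteq\mathbb R^k$ of correct scores, define the *accuracy* of a policy as the limit of $\mathbb E\sum_ap(a\mid s)\mathbf 1_{\mathcal S}(z_a)$ as $d\to\infty$.

**Corollary 4 (Inference-time and trained accuracy).** *Let $L=0$. A degree-$j$ student has accuracy $\int_{\mathcal S}e^{P_j}$.*

*(a) Without the gate, and with $R=\mathbf 1_{\mathcal S}$, this is at least the accuracy of the steered policy.*

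*(b) Let $0<\kappa<\infty$, $\langle u_+-u_-,u_+\rangle<0$, and $\mathcal S=\{y_+\ge\log\kappa\}$. For both $R=\mathbf 1_{\mathcal S}$ and $R\equiv1$, the accuracies have the following limits as $\lambda\to\infty$, where $\Phi$ is the standard normal distribution function.*

| Policy | Accuracy |
|---|---|
| Ungated steering | $0$ |
| Gated steering | $1$ |
| Degree-one student of gated data | $1/2$ |
| Degree-two or degree-three student of gated data | $\Phi(1)\approx0.84$ |

*(c) In the setting of (b), let $R=\mathbf 1_{\mathcal S}$ and suppose that $\pi_0$ has accuracy $1/2$. With $\lambda=0$, a degree-one student has accuracy $\Phi(\sqrt{2/\pi})\approx0.79$.*

Part (a) is the expectation-maximization argument of Dayan and Hinton (1997). The sign condition in (b) says that large likelihood ratios tend to occur on tokens that the positive teacher finds improbable, which is the situation that motivates the gate. Parts (b) and (c) give a reversal. Inference-time accuracy prefers strong guidance to none, by $1$ to $0.5$. Trained accuracy prefers none, by $0.79$ to $0.5$.

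## 7 Conclusion

In the Gaussian-tail model, RFT on gated samples has a closed form at every fixed non-integer width exponent between that of $d$ and that of $V$. At subquadratic width, the student retains the gate on salient tokens and replaces it on the tail by a change of exponents. This closed form predicts trained accuracy even when the gated policy's own score does not.

The results concern near-minimizers of the population loss. They do not give finite-dimensional rates, cover the transition windows, or treat reverse-KL training. We have not tested the model's predictions on language models.

## A Proofs

A quantitative form of Theorem 1 comes first, followed by four lemmas and the main argument. The proofs of the lemmas and corollaries come last.

### A.1 Quantitative Statement

Put $N=\min\{V,d^{j+1}\}$. We may assume $\epsilon\le1$.

**Proposition A.1 (Excess loss controls the policy).**

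*(a) Uniformly over students of width $r\le d^{-\epsilon}N$,*

$$
\mathcal L(p)\ge\mu\mathcal E_j+\tfrac12\,\mathbb E\big[A\,H^2(p,p^{(j)})\big]-o(1).
$$

*(b) Some student of width $\binom{d+j}{j}+\lceil\sqrt d\,\rceil$ has $\mathcal L(p)\le\mu\mathcal E_j+o(1)$.*

Theorem 1 follows, because features can be padded with zeros.

**Conventions.** Set $\delta=d^{-1/10}$ and $\eta=d^{-\epsilon/40}$, and take $d$ large. Constants never depend on $d$ or on the student. An event is *likely* if its probability is $1-O(d^{-1/5})$. A function $f$ on $\mathbb R^k$, possibly depending on $d$, is *tame* if $|f(z)|\le e^{C(1+|z|)}$. We write $f_{\le n}$ for its $L^2(\gamma)$ projection onto polynomials of degree at most $n$. Two functions *match* if they have the same projection for $n=j$. A subscript $T$ denotes conditioning on the tail.

**Gaussian facts.** We use Mehler's formula and hypercontractivity in the following forms (Janson, 1997, Chapters 4 and 5).

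- **(G1)** Let $z$ and $\xi$ be standard Gaussian vectors that are jointly Gaussian. If $f_{\le n}=0$, then $\|\mathbb E[f(z)\mid\xi]\|_2\le\|\mathbb E z\xi^\top\|^{n+1}\|f\|_2$.
- **(G2)** A polynomial $f$ of degree at most $n$ in Gaussian variables satisfies $\|f\|_t\le(t-1)^{n/2}\|f\|_2$ for $t\ge2$.

The event $\max_a|z_a|\le(\log d)^{2/3}$ is likely, and we include it in every likely event below. On it, a tame function is at most $d^{o(1)}$ in absolute value at every token.

By (G1), the variance of $V^{-1}\sum_af(z_a)$ is at most $(V^{-1}+\rho)\|f\|_2^2$. Chebyshev's inequality and the removal of at most $L$ terms show that, for tame $f$, it is likely that

$$
\Big|\frac1V\sum_{a\in T}f(z_a)-\int f\Big|\le\delta. \tag{1}
$$

For a fixed $f\in L^1(\gamma)$, truncation shows that the left side of (1) tends to zero in expectation. In particular,

$$
S:=\frac1V\sum_{a\in T}e^{P_j(z_a)}\quad\text{satisfies}\quad\mathbb E|S-1|\to0. \tag{2}
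$$

**Scalar inequalities.** From $\log t\le t-1$, we have

$$
v\log(v/v')-v+v'\ge(\sqrt v-\sqrt{v'})^2\qquad(v\ge0,\ v'>0). \tag{3}
$$

Let $\psi(v)=v\log v$. For $M\ge1$, Cauchy–Schwarz applied to $\psi'$ gives

$$
|\psi(v)-\psi(v')|\le CM\sqrt{|v-v'|}\qquad(0\le v,v'\le M). \tag{4}
$$

### A.2 Supporting Lemmas

The first lemma compares the data with their limit. The second supplies a density of nearly maximal entropy with the same moments. The last two show that a narrow head cannot tell these apart.

**Lemma A.2 (The accepted tail).** *There is a function $F^-$ with $0\le F^-\le F$ and $\|F-F^-\|_2=O(d^{-1/20})$ such that, on a likely event, $Vq_T(a)\ge F^-(z_a)$ for all $a\in T$, and*

$$
\sum_{a\in T}\Big|q_T(a)-\frac{F(z_a)}V\Big|=O(\delta),\qquad
\sum_{a\in T}q_T(a)\log\big(Vq_T(a)\big)=\int\psi(F)+o(1).
$$

**Lemma A.3 (Moment matching).** *The polynomial $P_j$ exists and is unique. For each $\sigma>0$, some bounded probability density $\nu$ matches $F$ and satisfies*

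$$
\int\psi(\nu)\le\int FP_j+\sigma,\qquad\int\big(\sqrt\nu-e^{P_j/2}\big)^2\le\sigma.
$$

*There is also a bounded function $h$ that matches the constant $1$ and satisfies $h\le C_0F$ for a constant $C_0$.*

**Lemma A.4 (Reweighting, after Cohen et al., 2015).** *Let $U\subseteq\mathbb R^V$ be a subspace and $\alpha>0$. There exist weights $w\in[0,1]^V$ and a symmetric matrix $K$ with the following properties. At most $\dim U/\alpha$ weights differ from $1$. Each row of $K$ has squared Euclidean norm at most $\alpha$. For every $c\in U$, the entrywise product $wc$ satisfies $K(wc)=wc$.*

**Lemma A.5 (Narrow heads see only low moments).** *Let $U\subseteq\mathbb R^V$ have dimension at most $2d^{-\epsilon}N$. Let $g$ be tame with $\|g_{\le j}\|_2=O(d^{-1/20})$. There are deterministic weights $w\in[0,1]^V$, all but $2d^{-\epsilon/2}V$ of them equal to $1$, such that it is likely that*

$$
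\Big|\sum_{a\in T}w_a\,g(z_a)\,c_a\Big|\le\eta\sum_{a\in T}w_a|c_a|\qquad\text{for all }c\in U.
$$

*The probability bound is uniform in $U$.*

### A.3 Proof of the Main Theorem

We prove Proposition A.1.

**Replacing the data.** Fix $\sigma>0$, take $\nu,h,C_0$ from Lemma A.3, and put

$$
g=(F^--F)+(1-C_0\eta)(F-\nu)+\eta(h-1).
$$

This function is tame, and $g_{\le j}=(F^--F)_{\le j}$. Rearranging gives

$$
F^-=g+\eta+(1-C_0\eta)\nu+\eta(C_0F-h)\ \ge\ g+\eta+(1-C_0\eta)\nu. \tag{5}
$$

Given a student, let $U$ be spanned by the rows of $W$ and the all-ones vector. Apply Lemma A.5 to $U$ and $g$. Work on the intersection of its event, the event of Lemma A.2, and the events (1) for $\nu$ and $\psi(\nu)$.

Whatever $\phi(s)$ is, some $c\in U$ satisfies $c_a=-\log p_T(a)\ge0$ for all $a\in T$. Define $m_a=(1-C_0\eta)w_a\nu(z_a)/V$. With all sums over $T$, Lemma A.2, inequality (5), and Lemma A.5 give

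$$
\sum q_T(a)c_a\ \ge\ \frac1V\sum w_aF^-(z_a)c_a\ \ge\ \sum m_ac_a. \tag{6}
$$

This step uses no bound on the size of $c$.

**The tail loss.** Since $\nu$ is bounded and few weights differ from $1$, we have $\sum|m_a-\nu(z_a)/V|=O(\eta)$. Hence $\sum m_a=1+O(\eta)$. By (1), (4), and $\eta\log V\to0$,

$$
-\sum m_a\log m_a=\log V-\int\psi(\nu)+o(1).
$$

Inequality (3) therefore gives

$$
\sum m_ac_a\ge\log V-\int\psi(\nu)+H^2(m,p_T)-o(1).
$$

Combining this with (6) and Lemmas A.2 and A.3 yields

$$
D_{\rm KL}(q_T\|p_T)\ge\mathcal E_j-\sigma+H^2(m,p_T)-o(1). \tag{7}
$$

**Identifying the policy.** By the triangle inequality, $H(m,p^{(j)}_T)\le X+o(1)$, where

$$
X=\Big(\frac1V\sum_{a\in T}\big(\sqrt{\nu(z_a)}-e^{P_j(z_a)/2}\big)^2\Big)^{1/2}+|\sqrt S-1|.
$$

Lemma A.3 and (2) give $\mathbb EX\le\sqrt\sigma+o(1)$. Since $H\le\sqrt2$ between probability vectors,

$$
H^2(m,p_T)\ge H^2(p_T,p_T^{(j)})-3X-o(1). \tag{8}
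$$

Let $\bar p$ and $\bar q$ be obtained by merging the tail into one outcome. The chain rule is

$$
D_{\rm KL}(q\|p)=D_{\rm KL}(\bar q\|\bar p)+q(T)\,D_{\rm KL}(q_T\|p_T). \tag{9}
$$

The first term is at least $H^2(\bar q,\bar p)$ by (3). The triangle inequality, through the policy with merged law $\bar q$ and tail $p_T$, gives

$$
\tfrac12H^2(p,p^{(j)})\le H^2(\bar q,\bar p)+q(T)\,H^2(p_T,p_T^{(j)}).
$$

Multiply (9) by $A\le1$, insert (7) and (8), and take expectations. Outside the likely event, use $D_{\rm KL}(q_T\|p_T)\ge0$, which loses at most $(\mathcal E_j+2)\,O(d^{-1/5})$. This gives (a) with an additional error $\sigma+3\sqrt\sigma$. Since $\sigma$ was arbitrary, (a) follows.

**Attaining the bound.** Work on the event of Lemma A.2 and the event (1) for $FP_j$. There,

$$
D_{\rm KL}(q_T\|p_T^{(j)})=\sum q_T(a)\log\big(Vq_T(a)\big)-\sum q_T(a)P_j(z_a)+\log S
\le\mathcal E_j+|S-1|+o(1).
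$$

Let $p'$ have tail $p_T^{(j)}$ and merged law proportional to $\bar q+1/V$. Then $D_{\rm KL}(\bar q\|\bar p')\le(L+1)/V$. The policy $p'$ has logits $P_j(z_a)+t_a\mathbf 1\{a\in O\}$, where

$$
t_a=\log\frac{p'(a)}{p'(T)}+\log(VS)-P_j(z_a),\qquad|t_a|\le d^{o(1)}.
$$

The monomials of degree at most $j$ in $x$ realize the logits $P_j(z_a)$ with $\binom{d+j}{j}$ features.

For the remaining term, choose unit vectors $e_a\in\mathbb R^{\lceil\sqrt d\rceil}$ whose pairwise inner products are at most $d^{-1/5}$ in absolute value. Normalized random sign vectors suffice, by Hoeffding's inequality. Append the feature $\sum_{a\in O}t_ae_a$, with head columns $e_a$. This realizes every logit of $p'$ within $Ld^{-1/5+o(1)}$, which changes the KL divergence by $o(1)$.

Outside the event, set all features to zero. These prefixes contribute $O(d^{-1/5}\log V)$ to the loss. Equations (2) and (9) now prove (b). ∎

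### A.4 Proofs of the Supporting Lemmas

**Proof of Lemma A.2.** Let $G_t=\exp(\langle u_0,z\rangle+\lambda\Gamma(D,y_++t))$. These functions are uniformly tame and nondecreasing in $t$. If $0<\kappa<\infty$, the difference $G_{2\delta}-G_{-2\delta}$ is supported on a slab of width $O(\delta)$. Otherwise it vanishes. Its $L^1$ norm is therefore $O(\delta)$, and its $L^2$ norm is $O(\sqrt\delta)$.

Apply (1) to $e^{\langle u_\pm,z\rangle}$. On the resulting event, $|\log(V\pi_\pm(a\mid s))-y_\pm(z_a)|\le2\delta$ throughout the tail. For fixed $\tau$, no tail token is then supported, because $\pi_+(a\mid s)\le d^{o(1)}/V$.

The function $\Gamma$ is $1$-Lipschitz in its first argument and nondecreasing in its second. Thus, for every choice of threshold,

$$
e^{-4\lambda\delta}G_{-2\delta}(z_a)\le e^{\langle u_0,z_a\rangle+\lambda\widetilde\Delta(a)}\le e^{4\lambda\delta}G_{2\delta}(z_a).
$$

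Multiply by $R(z_a)$ and normalize, using (1) for $RG_{\pm2\delta}$. For a sufficiently large constant $C$, we obtain $Vq_T(a)\ge F^-(z_a)$ with

$$
F^-=(1-C\delta)\,\frac{RG_{-2\delta}}{\int RG}.
$$

We also obtain $Vq_T(a)\le d^{o(1)}$. The bounds on $F^-$ follow from the slab estimate.

Both $q_T(a)$ and $F(z_a)/V$ dominate $F^-(z_a)/V$. By (1), all three vectors have total mass $1+O(\delta)$ on $T$. This proves the $\ell_1$ estimate. The entropy estimate follows from (4) with $M=d^{o(1)}$, Cauchy–Schwarz, and (1) for $\psi(F)$. ∎

**Proof of Lemma A.3.** Let $\mathcal P$ be the space of polynomials of degree at most $j$ with $\int FP=0$, equipped with any norm. For $B\in(0,\infty]$, put $\Lambda_B(P)=\log\int_{|z|\le B}e^P$.

Each nonzero $P\in\mathcal P$ is positive on some ball. By compactness of the unit sphere of $\mathcal P$, there are $B_0,c>0$ with $\gamma\{|z|\le B_0,\ P\ge c\|P\|\}\ge c$ for all $P\in\mathcal P$. Hence $\Lambda_B(P)\ge c\|P\|+\log c$ for $B\ge B_0$. For finite $B\ge B_0$, a minimizer $P^B$ therefore exists. These minimizers are uniformly bounded, because $\Lambda_B(0)\le0$.

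Take a sequence $B\to\infty$ along which $P^B\to P^*$. For each fixed $B'$,

$$
\Lambda_{B'}(P^*)\le\liminf\Lambda_B(P^B)\le\limsup\Lambda_B(P^B)\le\inf_{\mathcal P}\Lambda_\infty.
$$

Letting $B'\to\infty$ shows that $P^*$ minimizes $\Lambda_\infty$ and that $\Lambda_B(P^B)\to\Lambda_\infty(P^*)$. Thus $P_j=P^*-\Lambda_\infty(P^*)$ is a maximizer. It is unique by the equality case of Hölder's inequality.

Put $\nu=\mathbf 1\{|z|\le B\}\,e^{P^B-\Lambda_B(P^B)}$. Stationarity gives $\int\nu P=0$ for all $P\in\mathcal P$, so $\nu$ matches $F$. Moreover, $\int\psi(\nu)=-\Lambda_B(P^B)\to\int FP_j$. Matching also gives

$$
\int\nu\log(\nu/e^{P_j})=\int\psi(\nu)-\int FP_j.
$$

By (3), both claimed inequalities hold for large $B$ in the sequence.

Finally, choose a ball $\mathcal B$ with $\int_{\mathcal B}F>0$. The form $(P,P')\mapsto\int_{\mathcal B}FPP'$ is an inner product on polynomials of degree at most $j$. Let $P_{\mathcal B}$ represent the functional $P\mapsto\int P$, and take $h=\mathbf 1_{\mathcal B}FP_{\mathcal B}$. ∎

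**Proof of Lemma A.4.** Let the columns of $Y$ be a basis of $U$, and denote its rows by $Y_a^\top$. For $\zeta>0$, minimize

$$
\log\det\Big(\zeta I+\sum_ae^{-t_a}Y_aY_a^\top\Big)+\alpha\sum_at_a\qquad\text{over }t\in[0,\infty)^V.
$$

The first term is bounded below, so a minimizer exists. Put $w_a=e^{-t_a/2}$, $Y_w=\operatorname{diag}(w)Y$, and $K=Y_w(\zeta I+Y_w^\top Y_w)^{-1}Y_w^\top$.

The derivative in $t_a$ is $\alpha-K_{aa}$. Hence $K_{aa}\le\alpha$, with equality whenever $w_a<1$. Since $\operatorname{tr}K\le\dim U$, at most $\dim U/\alpha$ weights differ from $1$. Since $0\preceq K\preceq I$, we have $(K^2)_{aa}\le\alpha$. The singular value decomposition of $Y_w$ gives $\|(I-K)Y_w\|\le\sqrt\zeta/2$. Any limit point of $(w,K)$ as $\zeta\to0$ has the stated properties. ∎

**Proof of Lemma A.5.** Apply Lemma A.4 with $\alpha=d^{-\epsilon/2}N/V$. This gives the required number of unit weights. Fix integers $\ell\ge20(b+1)/\epsilon$ and $n\ge\max\{j+1,3b\ell\}$, and decompose

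$$
g(z_a)=g_{\le j}(z_a)+f_a+f_a^{\rm hi},\qquad f_a=(g_{\le n}-g_{\le j})(z_a).
$$

By tameness and (G2), each part has bounded moments of every fixed order.

*Intermediate degrees.* View $f_a$ as an element of the Hilbert space of polynomials in $x$ of degree at most $n$, and let $\mathcal M=\sum_af_a\otimes f_a$. By (G1),

$$
\langle f_a,\mathcal Mf_a\rangle=\sum_{a'}\langle f_a,f_{a'}\rangle^2\le C(1+V\rho^{2j+2})\le d^{o(1)}V/N.
$$

Let $\Pi$ project onto the eigenspaces of $\mathcal M$ with eigenvalues above $\theta=d^{\epsilon/4}V/N$. Put $f'_a=(I-\Pi)f_a$. The map $v\mapsto\sum_av_af'_a$ has squared operator norm $\|(I-\Pi)\mathcal M\|\le\theta$. Thus, for every token $a$ and every row $v$ of $K$,

$$
\|\Pi f_a\|_2^2\le\frac{\langle f_a,\mathcal Mf_a\rangle}{\theta}\le d^{-\epsilon/4+o(1)},\qquad
\Big\|\sum_av_af'_a\Big\|_2^2\le\theta\alpha=d^{-\epsilon/4}. \tag{10}
$$

*High degrees.* Expand $\mathbb E(\sum_av_af^{\rm hi}_a)^{2\ell}$ over $2\ell$-tuples of tokens. Tuples in which every index is repeated contribute $O(|v|^{2\ell})$. This follows from Hölder's inequality and from $\sum_a|v_a|^t\le|v|^t$ for $t\ge2$.

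Suppose instead that an index $a$ occurs exactly once. Stack the frames of the other distinct indices into a matrix $Q$. Then $Q^\top Q\succeq(1-2\ell\rho)I\succeq I/2$. The vector $\xi=(Q^\top Q)^{-1/2}Q^\top x$ is standard Gaussian, and $\|\mathbb Ez_a\xi^\top\|\le2\sqrt\ell\,\rho$.

The product of the other factors is a function of $\xi$ with bounded $L^2$ norm. By (G1), the product of all $2\ell$ factors $f^{\rm hi}$ has expectation $O(\rho^{n+1})$. These tuples therefore contribute $O(\rho^{n+1}V^\ell|v|^{2\ell})$, which is $O(|v|^{2\ell})$ because $\rho\le d^{-1/3}$. Hence, for each row $v$ of $K$,

$$
\Big\|\sum_av_af_a^{\rm hi}\Big\|_{2\ell}\le C\sqrt\alpha\le Cd^{-\epsilon/4}. \tag{11}
$$

*A bound uniform over $U$.* Define the random vector

$$
J_a=g_{\le j}(z_a)+\Pi f_a+\big(K(f'+f^{\rm hi})\big)_a.
$$

By (10), (11), and (G2), $\|J_a\|_{2\ell}=O(\eta^2)$. Markov's inequality and a union bound give $\max_a|J_a|\le\eta/4$, except with probability $O(V\eta^{2\ell})=O(1/d)$. Since $K$ is symmetric and fixes $wc$, this event implies

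$$
\Big|\sum_{a=1}^Vw_ag(z_a)c_a\Big|=|\langle J,wc\rangle|\le\tfrac\eta4\|wc\|_1\qquad\text{for all }c\in U.
$$

*Removing the salient tokens.* For each $a$, we have $|w_ac_a|=|(K(wc))_a|\le\sqrt\alpha\,\|wc\|_1$. The terms with $a\in O$ thus contribute at most $Ld^{-\epsilon/4+o(1)}\|wc\|_1\le\frac\eta4\|wc\|_1$ to the sum. The same bound gives $\|wc\|_1\le2\sum_{a\in T}w_a|c_a|$. Together these estimates prove the lemma. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 2.** Since $P_1(z)=\langle\bar z,z\rangle-|\bar z|^2/2$, only the formula for constant $R$ remains. Let

$$
Z(t_1,t_2)=\int e^{\langle u_0,z\rangle+\lambda\Gamma(D+t_1,\,y_++t_2)}.
$$

Translating the Gaussian by $\xi\in\mathbb R^k$ gives

$$
\int G(z)\,e^{\langle\xi,z\rangle-|\xi|^2/2}=e^{\langle u_0,\xi\rangle}\,Z\big(\langle u_+-u_-,\xi\rangle,\ \langle u_+,\xi\rangle\big).
$$

The left side is smooth and $u_\pm$ are linearly independent, so $Z$ is smooth. Taking logarithmic derivatives at zero,

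$$
\bar z=u_0+(\partial_1\log Z)(u_+-u_-)+(\partial_2\log Z)\,u_+.
$$

Almost everywhere, the derivative of $\Gamma$ in its first argument is $1-\mathbf 1\{D>0,\ y_+<\log\kappa\}$. Dominated convergence gives $\partial_1\log Z=\lambda(1-\chi)$. Increasing $t_2$ is the same as decreasing $\log\kappa$, so $\partial_2\log Z=\omega\ge0$. ∎

**Proof of Corollary 3.** A polynomial of exact odd degree $j\ge3$ exceeds $c|z|^j$ far out in some open cone. Its exponential is not $\gamma$-integrable, so $P_j=P_{j-1}$.

Take $\nu_j$ from Lemma A.3 with $\sigma=1/j$. The law $F\gamma$ has a finite moment generating function, so the method of moments gives $\nu_j\gamma\to F\gamma$ weakly. Lower semicontinuity of relative entropy gives

$$
\int\psi(F)\le\liminf\int\psi(\nu_j)\le\int\psi(F)-\limsup\mathcal E_j.
$$

Since $\mathcal E_j\ge0$, it tends to zero.

For constant $R$ and $\lambda,\kappa>0$, the function $\log F$ equals two different affine functions on the nonempty open sets $\{D<0\}$ and $\{D>0,\ y_+<\log\kappa\}$. It is therefore not almost everywhere equal to a polynomial, and $\mathcal E_j>0$. The loss bound is Proposition A.1(a) with $j=\lceil b\rceil$, for which $N=V$. ∎

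**Proof of Corollary 4.** Lemma A.2 with $R\equiv1$ shows that gated samples have limiting score density $G/\int G$. In particular, $A(s)$ converges in probability to $A_\infty=\int RG/\int G>0$. Theorem 1 then gives $\mathbb EH^2(p,p^{(j)})\to0$. The accuracy formula follows from the $L^1$ form of (1), applied to $e^{P_j}$ and $\mathbf 1_{\mathcal S}e^{P_j}$.

(a) Without the gate, $G/\int G=e^P$ for an affine $P$. Hence $\mathcal E_j\le\int F\log(F/e^P)=-\log A_\infty$. Jensen's inequality gives $\log\int_{\mathcal S}e^{P_j}\ge-\mathcal E_j\ge\log A_\infty$.

(b) Choose orthonormal coordinates in which $\mathcal S=\{z_1\ge t\}$ and $D=D_0-v_1z_1+v_2z_2$, with $v_1,v_2>0$. Under ungated steering, $z_1\sim N(u_{0,1}-\lambda v_1,1)$, so its accuracy tends to zero.

On $\mathcal S$, we have $G=e^{\langle u_0,z\rangle+\lambda D}$. Integrating over $t\le z_1\le t+1$ gives $\int_{\mathcal S}G\ge e^{\lambda^2v_2^2/2-O(\lambda)}$. Off $\mathcal S$, we have $G\le e^{\langle u_0,z\rangle}$. The complement thus contributes $O(e^{-c\lambda^2})$ to the normalized mass and to the first two moments. In particular, gated accuracy tends to one.

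Conditionally on $\mathcal S$, the variable $\lambda v_1(z_1-t)$ has Lebesgue density proportional to

$$
\exp\Big(-y+\frac{(u_{0,1}-t)\,y}{\lambda v_1}-\frac{y^2}{2\lambda^2v_1^2}\Big),\qquad y\ge0.
$$

It converges, with its first two moments, to a standard exponential variable. For either choice of $R$, the mean and the standard deviation of $z_1-t$ under $F\gamma$ are therefore both $(1+o(1))/(\lambda v_1)$.

The degree-one Gaussian has this mean and unit variance, so its accuracy tends to $\Phi(0)=1/2$. The degree-two Gaussian matches both moments, so its accuracy tends to $\Phi(1)$. Corollary 3 covers degree three.

(c) Reference accuracy $1/2$ means that $u_{0,1}=t$. For $\lambda=0$, the accepted value of $z_1-t$ is half-normal, with mean $\sqrt{2/\pi}$. The degree-one Gaussian therefore has accuracy $\Phi(\sqrt{2/\pi})$. ∎
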